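# Limits of Distributed Forgetting-factor Regret under Gradient-free Feedback in Random Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mo, Li, Zuo and Wang bound the distributed forgetting-factor regret (DFFR) of a gradient-free algorithm by a quantity that does not vanish and is at best of order $(1-\rho)^{-1/2}$, where $\rho$ is the forgetting factor. We study how far any algorithm can improve on this with the same measurements. Each of $n$ agents evaluates a smooth convex loss, fixed in advance, at its decision and at one more point in an independent, uniformly random direction of $\mathbb R^d$.

Suppose the feasible set is a polytope, the global minimizer never moves, and $k=n(d-1)\ge3$. The minimax number of iterations at which the expected DFFR exceeds $\epsilon$ is zero for $\epsilon\ge C(1-\rho)^{-1/2}$. For $\epsilon\le c(1-\rho)^{-1/2}$ it is of order $((1-\rho)\epsilon)^{-k}$, up to a squared logarithm. The constants depend on $n$, $d$ and the polytope, and the matching algorithm is not designed to be efficient.

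For $n,d\ge2$ we prove two further results. On the unit ball, the number of such iterations is at least $2^{(n-1)(d-1)}$ at an accuracy independent of $n$ and $d$. On any convex body, a known bound $\theta_t$ on the steps of the minimizer allows vanishing DFFR to be guaranteed if and only if $\sum_t\theta_t<\infty$.

## I. Introduction

Online optimization concerns decisions that are made before their costs are known. Sublinear regret makes such decisions good on average, but it allows infinitely many of them to be poor. Forgetting-factor regret [2] discounts old errors and therefore bounds the error of the latest decision. It has since been carried over to multi-agent systems [1] and to zero-sum games [3].

When gradients are unavailable, agents commonly compare two loss values along a random direction. For this feedback, Mo et al. [1, Corollary 1 and Remark 6] give an asymptotic DFFR bound of order $(\alpha+\delta)/(1-\rho)+1/\alpha$ under vanishing drift of the minimizers. Here $\alpha$ is the step size and $\delta$ is the probing radius. The bound stays positive even if the minimizer is constant, and no lower bound accompanies it.

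Two-point feedback is well understood for averaged criteria. Optimal rates are known for stochastic optimization [4] and for dynamic regret against arbitrary comparators [5], and regret against the minimizers is studied in [6]. These rates are polynomial in the dimension. Discounted static regret of order $(1-\rho)^{-1/2}$ is also known to be attainable with gradients; see [7]. In networks, the persistent variance of two-point estimators is discussed in [8], and the variances under shared and independent directions are compared in [9].

To our knowledge, these works do not determine whether random-direction measurements permit the error of every late decision to vanish, or at what cost. An environment can postpone its difficult rounds indefinitely, so the cost cannot be a uniform rate in time. We measure it by the total number of iterations that miss a given accuracy, as in the uniform-PAC criterion [10]. The contributions are as follows.

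(1) We prove a lower bound for all algorithms with this feedback, even with unlimited communication and a constant minimizer. On a polytope with $n(d-1)\ge3$, improving the order-optimal bound $C(1-\rho)^{-1/2}$ by a large enough constant factor costs order $(1-\rho)^{-n(d-1)/2}$ failed iterations. In contrast to [4]–[6], the dimension and the network size enter the exponent.

(2) We give an elimination algorithm whose DFFR tends to zero under a known summable drift bound. In the setting of (1), it matches the lower bound up to a squared logarithm. With $q$ directions per agent the exponent is $n(d-q)$, the number of partial derivatives that the network leaves unobserved in one round.

(3) We show that summability cannot be relaxed when $n,d\ge2$. If the drift bound vanishes but is not summable, and $(n-1)(d-1)\ge3$, the minimax asymptotic DFFR has order exactly $(1-\rho)^{-1/2}$ on every convex body.

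Section II gives the model and some lemmas. Section III proves the lower bound, and Section IV analyzes the elimination algorithm. Section V treats moving minimizers, and Section VI concludes.

*Notation:* $\mathbb B$ and $\mathbb S$ are the Euclidean unit ball and sphere of $\mathbb R^d$. $P_X$ is the projection onto $X$, and TV is total variation distance. The positive constants $c,C,C_0,C_1$ depend only on $n,d,q,X$. The values of $c$ and $C$ may change from line to line.

## II. Problem description and lemmas

There are $n\ge1$ agents on a connected undirected graph of diameter at most $D$, where $1\le D\le n$. Agent $i$ chooses $x_i^t\in X$ and has local loss $f_i^t$. Put $f_t=\frac1n\sum_if_i^t$, and let $x_*^t$ minimize $f_t$ over $X$. For $\rho\in(0,1)$, the tracking error and the DFFR are
$$m_t=\frac1n\sum_{i=1}^n\big[f_t(x_i^t)-f_t(x_*^t)\big],\qquad R_T^F=\sum_{t=1}^T\rho^{T-t}m_t .$$
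Thus $R_T^F\ge m_T\ge0$. For a given algorithm and a given infinite loss sequence, define
$$N(\epsilon)=\#\{T\ge1:\ \mathbb E R_T^F>\epsilon\}.$$

**Assumption 1.** $X$ is compact and convex, and $r\mathbb B\subset X\subset\mathbb B$ for some $r>0$. The losses are fixed in advance. On $X$ they are convex, differentiable and 1-smooth, with $|f_i^t|\le1$ and $\|\nabla f_i^t\|\le1$.

**Assumption 2.** Fix $1\le q<d$. In round $t$, agent $i$ chooses $x_i^t$ and $\delta_i^t>0$ with $x_i^t+\delta_i^t\mathbb B\subset X$. A uniformly random orthonormal frame $u_{i,1}^t,\dots,u_{i,q}^t$ is then drawn, independently of the past and of the other agents. The agent observes the frame, the value $f_i^t(x_i^t)$, and the values $f_i^t(x_i^t+\delta_i^tu_{i,l}^t)$ for $l\le q$.

**Assumption 3.** The minimizers can be chosen so that $\|x_*^{t+1}-x_*^t\|\le\theta_t$, where the sequence $(\theta_t)$ is known. *Zero drift* means $\theta_t\equiv0$.

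*Remark 1.* Assumption 1 is the loss class of [1] with its constants normalized. Other values of those constants change only $c$ and $C$. The case $q=1$ is the feedback of Algorithm 1 in [1], with each agent drawing its own direction. Our lower bounds allow any measurable rule based on a random seed and the past observations of all agents. Our algorithms communicate over one edge per round.

Let $U_i^t$ be the span of agent $i$'s frame, and define
$$k=n(d-q),\qquad \psi_t(w)=\frac1n\sum_{i=1}^n\operatorname{dist}(w,U_i^t).$$
The function $\psi_t$ is a seminorm with $\psi_t(w)\le\|w\|$. It measures how much of the direction $w$ the network fails to observe.

**Lemma 1.** Let $0<\eta\le1$. For every $w\in\mathbb S$,
$$c\eta^k\le\mathbb P(\psi_t(w)\le\eta)\le C\eta^k.\tag{1}$$
For a nonzero subspace $Y$, the variable $\Delta=\min_{w\in Y\cap\mathbb S}\psi_t(w)$ satisfies
$$\mathbb P(\Delta\le\eta)\le C\eta^{k-\dim Y+1}.\tag{2}$$
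If $q=1$, $n\ge2$ and $Y=\mathbb R^d$, then $\mathbb P(\Delta\le\eta)\le(360\eta)^{(n-1)(d-1)}$.

*Proof.* The variables $s_i=\operatorname{dist}(w,U_i^t)$ are independent, with density proportional to $s^{d-q-1}(1-s^2)^{q/2-1}$ on $(0,1)$. Hence $\mathbb P(s_i\le\eta)$ has order $\eta^{d-q}$. The event $\{\psi_t(w)\le\eta\}$ contains $\{\max_is_i\le\eta\}$ and is contained in $\{\max_is_i\le n\eta\}$. This proves (1).

Let $j=\dim Y$. By a volume comparison, $Y\cap\mathbb S$ has an $\eta$-net of size at most
$$(2/\eta+1)^j-(2/\eta-1)^j\le2j(3/\eta)^{j-1}.$$
If $\Delta\le\eta$, then $\psi_t\le2\eta$ at some point of the net. A union bound proves (2).

For $q=1$, the factor $(1-s^2)^{-1/2}$ is increasing, so $\mathbb P(s_i\le s)\le s^{d-1}$. Therefore $\mathbb Ee^{-\lambda s_i}\le(d-1)!\,\lambda^{1-d}$. Markov's inequality with $\lambda=(d-1)/(2\eta)$ gives $\mathbb P(\psi_t(w)\le2\eta)\le(2e\eta)^{n(d-1)}$. The net has at most $(12/\eta)^{d-1}$ points. The union bound is thus $(24e)^{d-1}(2e\eta)^{(n-1)(d-1)}$, and $48e^2<360$. ∎

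The next two facts are standard. The Hellinger affinity of two laws is $\int\sqrt{dP\,dQ}$.

**Lemma 2.** Let two random sequences be generated step by step from the same initial law. If, for every history, their $j$th conditional laws are within TV distance $\eta_j$, then their joint laws are within $\sum_j\eta_j$. If instead the conditional affinities are at least $1-\eta_j\ge0$, then the joint laws are within $(2\sum_j\eta_j)^{1/2}$.

The first statement follows by coupling. For the second, backward induction shows that the joint affinity $a$ is at least $\prod_j(1-\eta_j)$, and $\mathrm{TV}^2\le1-a^2$ [11, Ch. 2].

**Lemma 3** ([12]). Let $K\subset\mathbb R^d$ be nonempty, compact and convex. If an affine function $\lambda$ vanishes at the centroid of $K$, taken in its affine hull, then $-\min_K\lambda\le d\max_K\lambda$.

## III. Lower bound on the DFFR of gradient-free algorithms

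Define
$$\kappa=\begin{cases}k,&\text{if }X\text{ is a polytope},\\ k-d+1,&\text{otherwise}.\end{cases}$$
For $q=1$ these values are $n(d-1)$ and $(n-1)(d-1)$. Throughout this section, $\kappa\ge1$.

The construction adds a weak quadratic to local affine terms that do not affect the global minimizer. Unless the frames nearly share a direction, the quadratic produces the same observations as a small change in the affine terms. We let it act in rare bursts, so that these changes cannot be detected statistically either.

### A. The losses

Choose points $y_\pm\in X$, a subspace $Y$, a vector $a_0\in Y^\perp$ and a radius $r_0>0$ as follows.

- If $X$ is a polytope, let $y_\pm$ be the ends of an edge and $Y=\operatorname{span}(y_+-y_-)$. The vectors $a$ for which the whole edge minimizes $\langle a,\cdot\rangle$ over $X$ form a cone with nonempty interior in $Y^\perp$. Choose a ball of $Y^\perp$ inside this cone, with center $a_0$ and radius $r_0$, such that $\|a_0\|+r_0\le1/4$.
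- Otherwise, let $y_\pm$ be opposite points of norm $r/2$, and let $Y=\mathbb R^d$, $a_0=0$, $r_0=1/4$.

Put $\omega=\|y_+-y_-\|/2$. In both cases (2) gives $\mathbb P(\Delta\le\eta)\le C\eta^\kappa$. Hence $\Delta>0$ almost surely, and $\mathbb E\Delta^{-2}<\infty$ if $\kappa\ge3$.

Let $\mathcal E$ be the vector space of all $\xi=(a_i,b_i)_{i=1}^n\in(\mathbb R^d\times\mathbb R)^n$ with $\sum_{i=1}^na_i\in Y^\perp$. Give it the norm $|\xi|=\max_i\max\{\|a_i\|,|b_i|\}$, and let $\Omega=\{\xi\in\mathcal E:|\xi|\le r_0\}$. For $\xi\in\Omega$, an amplitude $\beta\in[0,1/2]$ and a center $y\in[y_-,y_+]$, define
$$f_i(x)=\langle a_0+a_i,x\rangle+b_i+\frac\beta4\|x-y\|^2.\tag{3}$$
These losses satisfy Assumption 1. The average of their affine parts is minimized on the whole segment $[y_-,y_+]$. Their average $f$ therefore satisfies
$$f(x)-f(y)\ge\frac\beta4\|x-y\|^2\qquad(x\in X).\tag{4}$$
In particular, $y$ is the unique minimizer when $\beta>0$.

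**Lemma 4.** Fix $y$, the decisions, the radii, and frames with $\Delta>0$. There is $v\in\mathcal E$, independent of $\xi$ and $\beta$, with $|v|\le3\sqrt q/\Delta$, such that the parameters $(\xi,\beta)$ and $(\xi+\beta v,0)$ in (3) give identical observations.

*Proof.* On $X$, the function $h(x)=\frac14\|x-y\|^2$ is 1-Lipschitz and takes values in $[0,1]$. Thus
$$p_i=\sum_{l=1}^q\frac{h(x_i+\delta_iu_{i,l})-h(x_i)}{\delta_i}\,u_{i,l}$$
has norm at most $\sqrt q$. The compact convex set
$$\Big\{P_Y\Big(\frac1n\sum_iz_i\Big):\ z_i\in U_i^\perp,\ \|z_i\|\le1\Big\}$$
has support function $\psi$ on $Y$. It therefore contains the ball of radius $\Delta$ in $Y$. Hence there are $z_i\in U_i^\perp$ with $\|z_i\|\le\sqrt q/\Delta$ and $\sum_i(p_i-z_i)\in Y^\perp$. For measurability, take the choice of least Euclidean norm.

Set $v_i=(p_i-z_i,\ h(x_i)-\langle p_i-z_i,x_i\rangle)$. The affine function with these coefficients equals $h$ at all query points of agent $i$. Since $\Delta\le1$ and $\|x_i\|\le1$, we have $|v|\le3\sqrt q/\Delta$. ∎

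### B. The observations in one round

Let $\mu$ be uniform on $\Omega$. Let $\nu$ be a law on $\mathcal E$ with density $\phi^2$, where $\phi\ge0$ is smooth and supported in $\frac12\Omega$. Put
$$\Gamma=\operatorname{vol}(\Omega)\max\phi^2,\qquad B=6\sqrt q/r_0.$$

Fix the history, including the algorithm's seed. Write $\mathsf O(\pi,\beta,y)$ for the law of the next frames and values when $\xi\sim\pi$ is drawn afresh. For $\beta=0$ this law does not depend on $y$, and we write $\mathsf O(\pi)$. Let $\mathsf O'(\beta,y)$ be obtained from $\mathsf O(\nu,\beta,y)$ by replacing the amplitude with zero whenever $\Delta<B\beta$. This last law is used only in the analysis.

**Lemma 5.** Uniformly in the history and in $y$:

(a) $\mathrm{TV}(\mathsf O(\mu,\beta,y),\mathsf O(\mu))\to0$ as $\beta\to0$.

(b) $\mathrm{TV}(\mathsf O(\nu,\beta,y),\mathsf O'(\beta,y))\le\mathbb P(\Delta<B\beta)$.

(c) $\mathsf O'(\beta,y)\le\Gamma\,\mathsf O(\mu)$ as measures.

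(d) If $\kappa\ge3$, the affinity of $\mathsf O'(\beta,y)$ and $\mathsf O(\nu)$ is at least $1-C_0\beta^2$.

*Proof.* Condition on the frames. By Lemma 4, the quadratic acts as a translation of $\xi$ by $\beta v$. Mapping coefficients to observed values preserves domination, does not increase TV, and does not decrease affinity.

For $|w|\le r_0$, the set $\Omega\cap(\Omega+w)$ contains $(1-|w|/r_0)\Omega$. The distance in (a) is therefore at most $\mathbb E\min\{1,C\beta/\Delta\}$, which tends to zero. Part (b) holds by definition.

If $\Delta\ge B\beta$, then $|\beta v|\le r_0/2$. The translated density is then supported in $\Omega$ and bounded by $\max\phi^2$. The same is true of the untranslated density, which proves (c).

Finally, the affinity of $\nu$ and its translate by $w$ is
$$1-\frac12\int(\phi(\xi-w)-\phi(\xi))^2\,d\xi\ \ge\ 1-\frac12\int\langle\nabla\phi,w\rangle^2\,d\xi\ \ge\ 1-C|w|^2.$$
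Taking $w=\beta v$ or $w=0$, and using $\mathbb E\Delta^{-2}<\infty$, proves (d). ∎

### C. Hiding the bursts

Fix a length $\ell\ge1$ and a finite or infinite list of amplitudes $\beta_j\in(0,1/2]$ such that
$$\ell\sum_j\mathbb P(\Delta<B\beta_j)\le\frac1{16}.\tag{5}$$
If $\ell>1$, require also
$$\kappa\ge3,\qquad 2C_0\ell\beta_j^2\le\frac1{256}\quad\text{for all }j.\tag{6}$$

We draw an entire loss sequence in advance, with all random choices independent.

1. After an initial period of $t_0\ge0$ rounds, place consecutive windows, one for each $j$. Window $j$ consists of $W_j=\lceil64\cdot4^j\Gamma^\ell\rceil$ slots of $\ell$ rounds.
2. One uniformly chosen slot of window $j$ is the $j$th *burst*. Each of its rounds uses a fresh $\xi\sim\nu$ and amplitude $\beta_j$.
3. Every other round $t$ is *quiet*. It uses a fresh $\xi\sim\mu$ and a positive amplitude so small that the distance in Lemma 5(a) is at most $2^{-t}/16$.
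4. Draw a uniform sign $\sigma$. For $t>t_0$ the center is $y_\sigma$. For $t\le t_0$ it may be any point of $[y_-,y_+]$ determined by $t$ and $\sigma$.

Let $Z_t$ be the fraction of agents with $\|x_i^t-y_\sigma\|\ge\omega$. By (4), every round of burst $j$ satisfies
$$m_t\ge\beta_j\omega^2Z_t/4.\tag{7}$$
The next proof combines Le Cam's two-point method [11] with the second-moment method for sparse alternatives [13].

**Lemma 6.** Let $\tau$ be the round at any fixed position of any fixed burst $j$. Every algorithm satisfies $\mathbb EZ_\tau\ge1/4$, where the expectation includes the random losses.

*Proof.* Condition on the slot of burst $j$, so that $\tau$ is deterministic. Let $P_\sigma$ be the law of the history before round $\tau$, given $\sigma$. We change this law in four steps, each of which costs at most $1/16$ in TV.

First, replace the law of each quiet round by $\mathsf O(\mu)$. Second, replace the law of each burst round by the corresponding $\mathsf O'$. For both steps, condition on all slot positions, apply Lemma 2, and average. The costs are bounded by the choice of quiet amplitudes, and by Lemma 5(b) with (5).

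Third, in each window $j'<j$, use $\mathsf O(\mu)$ in every round. To bound the cost, fix the history before this window. The window's slot is independent of that history. Relative to the new conditional law of the window, the old one therefore has density
$$\frac1{W_{j'}}\sum_{w=1}^{W_{j'}}\Lambda_w,$$
where $\Lambda_w$ is the product of the densities $d\mathsf O'/d\mathsf O(\mu)$ over slot $w$. By Lemma 5(c), $0\le\Lambda_w\le\Gamma^\ell$. Under the new law, $\Lambda_w$ has conditional mean one given everything before slot $w$. These variables are thus uncorrelated, with variances at most $\Gamma^\ell$. The conditional TV distance is at most
$$\tfrac12(\Gamma^\ell/W_{j'})^{1/2}\le2^{-j'}/16.$$
Lemma 2, applied window by window, sums these costs.

Fourth, use $\mathsf O(\nu)$ in the rounds of burst $j$ that precede $\tau$. There are no such rounds if $\ell=1$. Otherwise Lemmas 2 and 5(d) bound the cost by $(2C_0\ell\beta_j^2)^{1/2}\le1/16$.

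The resulting law does not depend on $\sigma$. Every point is at distance at least $\omega$ from at least one of $y_+$ and $y_-$. Under the resulting law, the mean of $Z_\tau$, averaged over $\sigma$, is therefore at least $1/2$. Since $0\le Z_\tau\le1$, the original mean is at least $1/4$. ∎

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Fix $\rho\in(0,1)$ and any algorithm.

(i) If $\kappa\ge3$ and $0<\epsilon\le c(1-\rho)^{-1/2}$, there is a zero-drift loss sequence with
$$N(\epsilon)\ge c\,\big((1-\rho)\epsilon\big)^{-\kappa}.$$

(ii) If $\kappa\ge1$, there is one zero-drift loss sequence with $\sum_T(\mathbb Em_T)^p=\infty$, and hence $\sum_T(\mathbb ER_T^F)^p=\infty$, for every $0<p<\kappa$.

In both cases every $f_t$ has the same unique minimizer.

*Proof.* Take $t_0=0$. Let $\mathcal L$ denote all the random choices that define the losses. For any $S\in[0,1]$,
$$\mathbb ES\ge\tfrac14\quad\Longrightarrow\quad\mathbb P\big(\mathbb E[S\mid\mathcal L]>\tfrac18\big)\ge\tfrac18.\tag{8}$$
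By Lemma 1, $\mathbb P(\Delta<B\beta)\le C_1\beta^\kappa$ for all $\beta>0$.

(i) Set
$$H=\Big\lceil\frac1{1-\rho}\Big\rceil,\qquad \ell=2H,\qquad \beta=\frac{64(1-\rho)\epsilon}{\omega^2},\qquad J=\Big\lfloor\frac1{16C_1\ell\beta^\kappa}\Big\rfloor,$$
and use $J$ bursts of amplitude $\beta$. We have $\ell\beta^2\le C(1-\rho)\epsilon^2$. If the constant in the hypothesis is small enough, then $\beta\le1/2$, $J\ge1$, and (5) and (6) hold.

Let $T$ be the round at one of the last $H$ positions of a burst. Let $S_T$ be the average of $Z_T,\dots,Z_{T-H+1}$ with weights proportional to $1,\rho,\dots,\rho^{H-1}$. Since $\sum_{s<H}\rho^s\ge1/(2(1-\rho))$, inequality (7) gives
$$R_T^F\ge\frac{\beta\omega^2}{8(1-\rho)}S_T=8\epsilon S_T.$$
By Lemma 6 and (8), $\mathbb E[R_T^F\mid\mathcal L]>\epsilon$ with probability at least $1/8$. There are $JH$ such rounds. Some realization of $\mathcal L$ therefore has
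$$N(\epsilon)\ge JH/8\ge\beta^{-\kappa}/(512C_1).$$

(ii) Take $\ell=1$ and $\beta_j=c\,(j\log^2(j+1))^{-1/\kappa}$ for all $j\ge1$. For small $c$, condition (5) holds. Let $\tau_j$ be the $j$th burst round and $\bar Z_j=\mathbb E[Z_{\tau_j}\mid\mathcal L]$. By Lemma 6 and the reverse Fatou lemma, some realization has
$$\limsup_{J\to\infty}\frac1J\sum_{j\le J}\bar Z_j\ge\frac14.$$
For infinitely many $J$, at least $J/16$ of the indices $j\le J$ then satisfy $\bar Z_j>1/8$. For this fixed sequence and these $J$, (7) gives
$$\sum_T(\mathbb Em_T)^p\ge\frac J{16}\Big(\frac{\omega^2\beta_J}{32}\Big)^p.$$
The right side tends to infinity when $p<\kappa$. ∎

The constants in Theorem 1 depend on $n$ and $d$. The next statement shows that the growth in $n$ and $d$ is exponential even at a fixed accuracy. Its numerical constant is not optimized.

**Corollary 1.** Let $X=\mathbb B$, $q=1$, $n,d\ge2$ and $0<\epsilon\le10^{-9}$. For every algorithm there is a loss sequence satisfying Assumption 1, with a constant interior minimizer, such that
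$$\#\{T:\mathbb Em_T>\epsilon\}\ge(10^9\epsilon)^{-(n-1)(d-1)}.$$

*Proof.* Take $r=1$, so that $\omega=1/2$, $B=24$ and $\kappa=(n-1)(d-1)$. Use $\ell=1$ and $\beta=128\epsilon$. Lemma 1 gives $\mathbb P(\Delta<B\beta)\le a^\kappa$ with $a=1.2\cdot10^6\epsilon$. Thus (5) permits $J=\lfloor a^{-\kappa}/16\rfloor\ge a^{-\kappa}/32$ bursts. By Lemma 6, (7) and (8), some realization has at least $J/8\ge(256a)^{-\kappa}$ rounds with $\mathbb Em_T>\epsilon$. Finally, $256a\le10^9\epsilon$. ∎

*Remark 2.* The losses (3) consist of an affine term and a quadratic tracking term, like the costs in the tracking model of [1]. All observed values are exact.

*Remark 3.* Theorem 1 uses the law of the frames only through the bound $\mathbb P(\Delta\le\eta)\le C\eta^\kappa$. Let $q=1$, and let each agent draw its directions independently from any fixed law on $\mathbb S$, such as the coordinate or normalized Rademacher law. The maximal function of a finite measure is finite almost everywhere. Hence, for almost every $w\in\mathbb S$, the upper bound in (1) holds with a constant depending also on $w$ and the laws. Theorem 1 thus holds with $\kappa=n(d-1)$ on almost every rotation of any polytope.

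## IV. DFFR of Distributed Online Elimination Algorithm

Assume $\sum_t\theta_t<\infty$, and put
$$\zeta_t=\frac{\sqrt q+1}{t}+\sum_{s\ge t}\theta_s .$$
When all agents use a common decision $x^t$ and radius $\delta_t$, define
$$\hat g^t=\frac1n\sum_{i=1}^n\sum_{l=1}^q\frac{f_i^t(x^t+\delta_tu_{i,l}^t)-f_i^t(x^t)}{\delta_t}\,u_{i,l}^t.$$
By convexity and smoothness,
$$\Big\|\hat g^t-\frac1n\sum_iP_{U_i^t}\nabla f_i^t(x^t)\Big\|\le\frac{\sqrt q\,\delta_t}2.\tag{9}$$

The following algorithm discards a point only when a single round proves that it is not the limit of the minimizers.

---

**Algorithm 1:** Distributed Online Elimination Algorithm

**For** $t=1,2,\dots$, each agent performs these steps.

1. Form the set
$$V_t=\{y\in X:\ \langle\hat g^s,y-z^s\rangle\le\psi_s(y-z^s)+\zeta_s\ \text{ for all }1\le s\le t-D\}.\tag{10}$$
2. Let $z^t$ be the centroid of $K_t=\operatorname{conv}V_t$ in its affine hull.
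3. Play $x^t=(1-1/t)z^t$ with radius $\delta_t=r/t$.
4. Send its new observations, and all newly received ones, to its neighbors.

---

The observations of round $s$ reach everyone by round $s+D$, so all agents compute the same decision. The queries are feasible because $r\mathbb B\subset X$.

The centroid rule comes from low-regret cutting-plane methods [14], and the potential $\operatorname{vol}(K_t+\eta\mathbb B)$ used below comes from [14], [15]. Those methods receive a halfspace in every round. Here the points are removed at random, and $V_t$ need not be convex.

**Theorem 2.** Suppose Assumptions 1–3 hold and $\sum_t\theta_t<\infty$. For every $\rho\in(0,1)$, Algorithm 1 has the following properties.

(i) $R_T^F\to0$ almost surely and in expectation.

(ii) Under zero drift, $\mathbb E\sum_T(R_T^F)^p<\infty$ for every $p>k$.

(iii) Under zero drift, if $k\ge2$ and $0<(1-\rho)\epsilon\le1$, then
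$$N(\epsilon)\le C\big((1-\rho)\epsilon\big)^{-k}\log^2\frac{2}{(1-\rho)\epsilon}.$$

*Proof.* Let $x_*^\infty=\lim_tx_*^t$, and define the 1-Lipschitz affine function
$$\lambda_t(y)=\langle\nabla f_t(x^t),y-z^t\rangle.$$
By (9), every $y\in X$ satisfies
$$|\langle\hat g^t,y-z^t\rangle-\lambda_t(y)|\le\psi_t(y-z^t)+\sqrt q/t.\tag{11}$$
Convexity and $\|x^t-z^t\|\le1/t$ give
$$0\le m_t\le-\lambda_t(x_*^\infty)+\frac1t+\sum_{s\ge t}\theta_s.\tag{12}$$
By (11) and (12), $x_*^\infty$ passes every test in (10). The sets $V_t$ are therefore nonempty, compact and decreasing, and the algorithm is well defined.

Fix $a\in(0,1]$. Put $\eta=a/(8d)$ and $t_a=\#\{t:\zeta_t>\eta/8\}$. In Steps 1 and 2 we consider only rounds $t>t_a$, for which $\zeta_t\le\eta/8$. Call such a round *bad* if $m_t>a$, and say that it *exposes* $y$ if $\lambda_t(y)>\eta$. In a bad round, (12) gives $-\lambda_t(x_*^\infty)\ge a/2$. Lemma 3 then yields
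$$h_t:=\max_{K_t}\lambda_t\ge4\eta,\qquad \min_{K_t}\lambda_t\ge-dh_t.\tag{13}$$

*Step 1: surviving points have rarely been exposed.* Take an $\eta/8$-net $\mathcal N\subset X$ with $|\mathcal N|\le(17/\eta)^d$. Call round $t$ a *trial* for $y'\in\mathcal N$ if $\lambda_t(y')>7\eta/8$. Call it a *success* if also $\psi_t(y'-z^t)\le\eta/8$.

At a success, every $y\in X$ within $\eta/8$ of $y'$ has $\lambda_t(y)>3\eta/4$ and $\psi_t(y-z^t)\le\eta/4$. By (11),
$$\langle\hat g^t,y-z^t\rangle>3\eta/8\ge\psi_t(y-z^t)+\zeta_t.$$
All these points are absent from $V_{t+D}$.

Whether a round is a trial is determined before its frames are drawn. By (1) and $\|y'-z^t\|\le2$, each trial succeeds with conditional probability at least $p_0=ca^k$. Let $Q_{y'}$ count the trials up to and including the first success, or all trials if none succeeds. Then $\mathbb P(Q_{y'}>j)\le e^{-p_0j}$. Consequently $Q=\max_{y'}Q_{y'}$ satisfies
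$$\mathbb EQ\le1+\frac{1+\log|\mathcal N|}{p_0}\le Ca^{-k}\log\frac2a.\tag{14}$$
A round that exposes $y$ is a trial for a nearest net point. Hence, simultaneously for all $t$, each point of $V_t$ is exposed by at most $Q+D$ rounds before $t$.

*Step 2: many bad rounds reduce the potential.* Suppose an interval $[t',t'')$ contains more than $(4d+5)^d(Q+D)$ bad rounds. Write $K=K_{t''}$ and $\gamma=1/(4d+4)$.

Choose a maximal set $S\subset V_{t''}$ in which no two distinct points differ by an element of $\gamma(K-K)$. The sets $y+\gamma K$, $y\in S$, are disjoint and lie in $(1+\gamma)K$. Comparing volumes in their affine hull gives $|S|\le(4d+5)^d$. By maximality, $V_{t''}\subset S+\gamma(K-K)$.

By Step 1, some bad round $t\in[t',t'')$ exposes no point of $S$. Since $K\subset K_t$, (13) gives
$$\max_K\lambda_t=\max_{V_{t''}}\lambda_t\le\eta+\gamma(d+1)h_t\le h_t/2.$$
Thus $\lambda_t\le3h_t/4$ on $K+\eta\mathbb B$.

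On $K_t+\eta\mathbb B$ we have $\lambda_t>-(d+1)h_t$. Contract this set by the factor $1/(4d+8)$ toward a point of $K_t$ at which $\lambda_t=h_t$. The image lies in $K_t+\eta\mathbb B$, and $\lambda_t>3h_t/4$ on it. It is therefore disjoint from $K+\eta\mathbb B$. Since $K_t\subset K_{t'}$,
$$\operatorname{vol}(K_{t''}+\eta\mathbb B)\le\big(1-(4d+8)^{-d}\big)\operatorname{vol}(K_{t'}+\eta\mathbb B).$$

The potential is nonincreasing and lies between $\operatorname{vol}(\eta\mathbb B)$ and $\operatorname{vol}(2\mathbb B)$. There can thus be at most $d(4d+8)^d\log(2/\eta)$ disjoint intervals of this kind. Grouping the bad rounds consecutively and using (14), we obtain
$$\mathbb E\,\#\{t:m_t>a\}\le t_a+C\Big(a^{-k}\log\frac2a+D\Big)\log\frac2a.\tag{15}$$

*Step 3: passing to DFFR.* The right side of (15) is finite for every $a$, so $m_t\to0$ almost surely. Since $0\le m_t\le2$, part (i) follows by dominated convergence.

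Under zero drift, $t_a\le C/a$. The left side of (15) is then at most $Ca^{-k}\log^2(2/a)$. For $a\in[1,2]$ we use the bound at $a=1$. Integrating against $pa^{p-1}\,da$ shows that $\mathbb E\sum_tm_t^p<\infty$ for $p>k$. Young's convolution inequality gives $\sum_T(R_T^F)^p\le(1-\rho)^{-p}\sum_tm_t^p$, which proves (ii).

For (iii), put $\beta=(1-\rho)\epsilon$. We have
$$R_T^F\le\frac\epsilon2+\sum_{t\le T}\rho^{T-t}(m_t-\beta/2)_+.$$
Take expectations and sum over the times counted by $N(\epsilon)$. Since $k\ge2$,
$$N(\epsilon)\le\frac2\beta\int_{\beta/2}^2\mathbb E\,\#\{t:m_t>a\}\,da\le C\beta^{-k}\log^2\frac2\beta.\qquad∎$$

*Remark 4.* Algorithm 1 uses neither $\rho$ nor $\epsilon$, and it needs no relation between $\rho$ and the mixing rate of the graph. It stores and forwards all observations and computes the convex hull of a nonconvex set. Its purpose is to show that the exponent in Theorem 1 is sharp on polytopes.

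*Remark 5.* If all agents share one frame, (1) holds with $k=d-q$, and both proofs on polytopes apply with this value. The factor $n$ in the exponent is therefore caused by the independence of the directions.

## V. DFFR with moving minimizers

**Theorem 3.** Suppose Assumptions 1–3 hold, $\kappa\ge1$, and $\rho\in(0,1)$.

(i) Some algorithm achieves $\mathbb ER_T^F\to0$ on every admissible loss sequence if and only if $\sum_t\theta_t<\infty$.

(ii) If $\kappa\ge3$, $\theta_t\to0$ and $\sum_t\theta_t=\infty$, then
$$\frac c{\sqrt{1-\rho}}\le\inf_{\text{algorithms}}\ \sup_{\text{losses}}\ \limsup_{T\to\infty}\mathbb ER_T^F\le\frac C{\sqrt{1-\rho}}.$$

*Proof.* Sufficiency in (i) is Theorem 2(i). For the lower bounds, let $\sum_t\theta_t=\infty$ and fix an algorithm.

Suppose a finite prefix of losses of the form (3) has been fixed. The algorithm's later behavior is again that of an algorithm, whose seed now includes the observations of the prefix. Choose $t_0$ so large that the center can reach either of $y_\pm$ within the next $t_0$ rounds while obeying the drift bound. Append the construction of Section III-C with one window, moving the center to $y_\sigma$ during the initial period.

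For (ii), use the length and amplitude from the proof of Theorem 1(i), with $\epsilon=c(1-\rho)^{-1/2}$. That proof gives a realization of the extension containing a round with $\mathbb ER_T^F>\epsilon$. For (i), use $\ell=1$ and a fixed $\beta\in(0,1/2]$ satisfying (5). Lemma 6, (7) and (8) give a realization containing a round with $\mathbb Em_T>\beta\omega^2/32$. Later losses do not change these expectations. Repeating the extension forever proves both lower bounds.

The upper bound in (ii) is the usual constant-step analysis [16], as in [1], with interleaving to handle the delay [17]. Let $\alpha=\sqrt{1-\rho}$ and $\delta_t=r\alpha$. The agents forward their observations, start from $x^1=\dots=x^D=0$, and use
$$x^{t+D}=P_{(1-\alpha)X}(x^t-\alpha\hat g^t).$$
We have $\|\hat g^t\|\le\sqrt q$. By (9), the conditional mean of $\hat g^t$ is within $\sqrt q\,\alpha/2$ of $\frac qd\nabla f_t(x^t)$. Put
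$$A_t=\mathbb E\|x^t-(1-\alpha)x_*^t\|^2\in[0,4],\qquad \Theta_t=\theta_t+\dots+\theta_{t+D-1}.$$
Convexity and nonexpansiveness of the projection give
$$A_{t+D}\le A_t-\frac{2q\alpha}d\,\mathbb Em_t+C\alpha^2+4\Theta_t.$$
Summation by parts in each residue class modulo $D$ gives $\sum_{t\le T}\rho^{T-t}(A_t-A_{t+D})\le4D$. Hence
$$\mathbb ER_T^F\le\frac C{\sqrt{1-\rho}}\Big(1+\sum_{t\le T}\rho^{T-t}\Theta_t\Big).\tag{16}$$
The last sum tends to zero when $\theta_t\to0$. ∎

**Corollary 2.** Suppose Assumptions 1 and 2 hold, $X$ is a polytope, and $k=n(d-q)\ge3$. Let $N^*(\epsilon)$ be the infimum over algorithms of the supremum of $N(\epsilon)$ over zero-drift sequences. Then $N^*(\epsilon)=0$ for $\epsilon\ge C(1-\rho)^{-1/2}$. For $0<\epsilon\le c(1-\rho)^{-1/2}$,
$$c\big((1-\rho)\epsilon\big)^{-k}\le N^*(\epsilon)\le C\big((1-\rho)\epsilon\big)^{-k}\log^2\frac2{(1-\rho)\epsilon}.$$

*Proof.* Apply (16) with $\Theta_t=0$, Theorem 1(i) and Theorem 2(iii). ∎

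*Remark 6.* In [1], drift is measured between minimizers over the shrunken set $(1-\delta/r)X$. The second construction of Section III-A works on every $X$, with exponent $k-d+1$. Its minimizers lie in the shrunken set whenever $\delta\le r/2$. Thus, for $q=1$ and $(n-1)(d-1)\ge3$, the lower bound in Theorem 3(ii) also holds for that notion of drift.

## VI. Conclusions

We have studied how small DFFR can be when agents probe in independent random directions. If $\kappa\ge3$ and the drift bound vanishes without being summable, the order $(1-\rho)^{-1/2}$ in [1] cannot be improved. A known summable drift bound allows DFFR to tend to zero. However, even with a constant minimizer on a polytope, the number of failed iterations grows with exponent $n(d-q)$, provided this exponent is at least three.

Two gaps remain. The bounds in Corollary 2 differ by a squared logarithm. For convex bodies other than polytopes, our lower and upper exponents differ by $d-1$.
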